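\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theor}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pp}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}

\begin{document}

\begin{center}
\LARGE{A short proof of the uniform error bound\\
for universal local linear kernel estimators}
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An elementary proof is given for the theorem of Linke, Borisov, Ruzankin,
Kutsenko, Yarovaya, and Shalnova on the uniform error of local linear estimators
weighted by the design spacings. The assumptions are those of the original theorem.
The denominator of the estimator is bounded by means of one Riemann sum, and the
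noise by means of the Newton--Leibniz formula. No chaining is used, and the boundary
needs no separate analysis. The constants are explicit, and their dependence on the
kernel is better than in the original statement.

\medskip
\textbf{Keywords:} nonparametric regression; local linear estimator; uniform
consistency; dependent design elements; spacings; maximal inequality.

\medskip
\textbf{2020 Mathematics subject classification:} 62G08
\end{abstract}

\section{Introduction}

This note deals with the regression model
\begin{equation}\label{model}
X_i=f(z_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
in which a continuous, possibly random, function $f$ on $[0,1]$ is to be recovered
from the pairs $(X_i,z_i)$. The joint law of the design points $z_i$ is arbitrary.
The errors $\varepsilon_i$ are restricted only through their first two conditional
moments.

Local linear estimators are a standard tool for this problem (e.g., see \cite{FG},
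\cite{Ts}). Their uniform convergence is usually studied for regular, independent,
or weakly dependent designs, as in \cite{Ha}, \cite{LH}, \cite{Ts}. Another line of
work weights each observation by the adjacent spacing of the design and asks only
that the largest spacing be small. Local constant estimators of this kind were
studied in \cite{BLR}, and local linear ones were introduced by Linke, Borisov,
Ruzankin, Kutsenko, Yarovaya, and Shalnova \cite{L22}. For a multivariate version,
see \cite{L24}.

The main result of \cite{L22}, Theorem~1, bounds the uniform error in terms of the
modulus of continuity of $f$ and the largest spacing. Its proof combines a detailed
study of the local design moments with Kolmogorov's dyadic chaining. We know of no
shorter proof in the later literature.

Our aim is to derive that theorem in full from two short lemmas. The argument
depends on two observations. First, after normalization the denominator of the
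estimator is a sum of nonnegative terms, so it can be bounded below using half of
the smoothing window, and one half always lies in $[0,1]$. Second, the noise is a
combination, with bounded coefficients, of two Lipschitz processes, whose suprema are
controlled by the $L_2$-norms of the processes and their derivatives. The latter
device is classical: it is the one-dimensional Sobolev inequality, and probability
bounds of this type go back at least to Whittle \cite{Wh}.

The theorem is stated in Section~2. In Section~3 we compare the argument with earlier
ones and indicate what is borrowed from them. Section~4 is a summary. All proofs are
in Section~5; they use no result of the cited papers.

\section{Main results}

We work under the following three assumptions of \cite{L22}.

\smallskip
$({\bf D})$ {\it Relation {\rm(\ref{model})} holds with an almost surely continuous
random function $f:[0,1]\to\R$ and random variables $z_1,\ldots,z_n\in[0,1]$. These
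variables may depend on $n$, on each other, and on $f$ in any way.}

\smallskip
$({\bf E})$ {\it Let ${\cal F}_n$ be the $\sigma$-field generated by $f$ and
$z_1,\ldots,z_n$. For some constant $\sigma^2>0$, the same for all $n$, almost surely
$$
\E_{{\cal F}_n}\varepsilon_i=0,\qquad
\E_{{\cal F}_n}\varepsilon_i^2\le\sigma^2,\qquad
\E_{{\cal F}_n}\varepsilon_i\varepsilon_j=0\qquad (i,j\le n,\ i\ne j).
$$}

$({\bf K})$ {\it The kernel $K$ is an even probability density on $\R$ that vanishes
for $|u|\ge1$ and is Lipschitz with a constant $L\ge1$.}

\smallskip
Write $K_h(u)=h^{-1}K(u/h)$, $\kappa_j=\int_{-1}^1|u|^jK(u)\,du$, and
$$
v:=\kappa_2-\kappa_1^2 .
$$
Thus $v$ is the variance of the probability density $2K$ on $[0,1]$, and also of the
density $2K$ on $[-1,0]$. In particular, $0<v\le1$.

Arrange the design points as $z_{n:1}\le\ldots\le z_{n:n}$, breaking ties by index,
and let $X_{ni}$ and $\varepsilon_{ni}$ be the response and the error attached to
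$z_{n:i}$. With $z_{n:0}=0$ and $z_{n:n+1}=1$, set
$$
\Delta z_{ni}:=z_{n:i}-z_{n:i-1},\qquad
\delta_n:=\max_{1\le i\le n+1}\Delta z_{ni},\qquad
s_n:=\sum_{i=1}^n(\Delta z_{ni})^2\le\delta_n .
$$
The universal local linear estimator of \cite{L22} is
\begin{equation}\label{est}
\widehat f_{n,h}(t):=I(\delta_n\le c_*h)\sum_{i=1}^n
\frac{w_{n2}(t)-(t-z_{n:i})w_{n1}(t)}{w_{n0}(t)w_{n2}(t)-w_{n1}^2(t)}\,
X_{ni}K_h(t-z_{n:i})\Delta z_{ni}
\end{equation}
(it equals zero when the indicator does), where
$$
w_{nj}(t):=\sum_{i=1}^n(t-z_{n:i})^jK_h(t-z_{n:i})\Delta z_{ni},\qquad
c_*:=\frac{v}{96L(6L+\kappa_2+\kappa_1/2)} .
$$
Finally, let $\omega_f(h):=\sup\{|f(t)-f(s)|:\ t,s\in[0,1],\ |t-s|\le h\}$.

\begin{theor}\label{main}
Assume $(D)$, $(E)$, and $(K)$, and fix $h\in(0,1/2)$. There is a random variable
$\zeta_n(h)\ge0$ such that, almost surely,
\begin{equation}\label{bound}
\sup_{t\in[0,1]}|\widehat f_{n,h}(t)-f(t)|\le C_1^*\omega_f(h)+\zeta_n(h),
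\end{equation}
and, for every $y>0$,
\begin{equation}\label{tail}
\Pp\big(\zeta_n(h)>y,\ \delta_n\le c_*h\big)
\le C_2^*\sigma^2\frac{\E s_n}{h^2y^2}
\le C_2^*\sigma^2\frac{\E\delta_n}{h^2y^2}.
\end{equation}
Here $C_1^*=24L/v$ and $C_2^*=128L^2/v^2$.
\end{theor}

\begin{rem}
Inequality (\ref{bound}) together with the outer inequality in (\ref{tail}) is
Theorem~1 of \cite{L22}. By Remark~5 of that paper, the constants obtained there are
absolute multiples of $L^2/v$ and $L^4/v^2$. Since $L\ge1$, this refinement is
recovered as well.
\end{rem}

\begin{rem}
The bound in terms of $s_n$ can be of smaller order. For independent design points
uniform on $[0,1]$, one has $\E s_n=2n/((n+1)(n+2))$, whereas $\E\delta_n$ is of
order $n^{-1}\log n$. Also, the proof uses the threshold $c_*$ only through the
inequality
\begin{equation}\label{cstar}
c_*\le\frac{v}{48L},
\end{equation}
so any positive threshold with this property may be taken in (\ref{est}).
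\end{rem}

\begin{cor}\label{cons}
Assume $(D)$, $(E)$, $(K)$, and $\delta_n\stackrel{p}{\to}0$. If $h_n\to0$ and
$h_n^{-2}\E\delta_n\to0$, for instance if $h_n=(\E\delta_n)^{1/4}$, then
$\sup_{t\in[0,1]}|\widehat f_{n,h_n}(t)-f(t)|\stackrel{p}{\to}0$.
\end{cor}

\section{Comparison with known approaches}

From \cite{L22} we keep the splitting of the error into an approximation term and a
noise term, the bound $w_{n0}\le3L$, and the idea of reading spacing-weighted sums as
Riemann sums. The two long steps of that proof are replaced.

\smallskip
{\it The denominator.} In \cite[Lemma~1]{L22}, the integral analogue of
$w_{n0}w_{n2}-w_{n1}^2$ is minimized over $t$ by differentiating it across the
boundary zones. Each $w_{nj}$ is then compared with its integral, and the errors are
carried through the determinant. Lemma~\ref{design} below compares one nonnegative
function with its integral, in the same way for all $t$. That a lower bound for the
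local quadratic form controls the weights of a local polynomial estimator is well
known (see \cite[Section~1.6]{Ts}).

\smallskip
{\it The noise.} In \cite[Lemma~3]{L22}, chaining is applied to a process that still
contains $w_{n1}(t)$ and $w_{n2}(t)$. This calls for Lipschitz bounds on these
functions, increment bounds at every dyadic level, and a choice of thresholds for the
levels. We first take the design moments out of the sum, as is customary for local
linear smoothers (e.g., see \cite{Ha}, \cite{LH}), so that their regularity in $t$
plays no role. What remains is handled in Lemma~\ref{noise} by one pathwise
inequality and one variance computation, in the spirit of \cite{Wh}. A related way
to bound the supremum of a kernel sum by second moments is the Fourier inversion
argument of Parzen \cite{Pa} and Bierens \cite{Bi}.

\section{Conclusion}

The uniform error bound of \cite{L22} follows from a variance inequality on a
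half-window and the Newton--Leibniz formula. The simplification requires no further
condition on the design, the errors, or the kernel. It also yields explicit constants
and allows the largest spacing in the tail bound to be replaced by the sum of squared
spacings.

\section{Proofs}

Fix $h\in(0,1/2)$ and put
$$
B:=\{\delta_n\le c_*h\},\qquad u_i=u_i(t):=\frac{t-z_{n:i}}{h},\qquad
p_i=p_i(t):=\frac{K(u_i)\Delta z_{ni}}{h}.
$$
All sums run over $i=1,\ldots,n$. By $(K)$,
\begin{equation}\label{K}
0\le K(u)\le L(1-|u|)\le L\quad\mbox{for }|u|\le1 .
\end{equation}
The weights $p_i$ are nonnegative, and $p_i=0$ unless $|u_i|\le1$.

\begin{lem}\label{design}
On the event $B$, for all $t\in[0,1]$ and $a\in[-1,1]$,
$$
\sum p_i\le3L,\qquad \sum(u_i-a)^2p_i\ge v/4 .
$$
\end{lem}

{\it Proof}. The intervals $(z_{n:i-1},z_{n:i}]$ with $|u_i|\le1$ are disjoint and lie
in $[t-h-\delta_n,t+h]$. Their total length is therefore at most $3h$, and the first
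inequality follows from (\ref{K}).

On $[-1,1]$ the function $(u-a)^2$ and its derivative are bounded by $4$ in modulus.
Hence $G(u):=(u-a)^2K(u)$ takes values in $[0,4L]$ and is $8L$-Lipschitz on $\R$. Put
$g(z):=G((t-z)/h)$. As $h<1/2$, one of the segments $[t-h,t]$ and $[t,t+h]$ lies in
$[0,1]$; call it $J$. The mean square deviation from $a$ is at least the variance, so
both $\int_0^1G$ and $\int_{-1}^0G$ are at least $v/2$. Thus $\int_Jg\ge hv/2$.

If $z\in(z_{n:i-1},z_{n:i}]$ with $i\le n$, then $g(z)\le g(z_{n:i})+8L\delta_n/h$.
On the last interval $(z_{n:n},1]$, whose length is at most $\delta_n$, we have
$g\le4L$. Integrating these bounds over $J$ and using $g\ge0$, we get
$$
\frac{hv}{2}\le\int_Jg(z)\,dz\le\sum g(z_{n:i})\Delta z_{ni}+8L\delta_n+4L\delta_n
=h\sum(u_i-a)^2p_i+12L\delta_n .
$$
On $B$ we have $12L\delta_n\le hv/4$ by (\ref{cstar}), which gives the second
inequality. \hfill$\square$

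\medskip
For a bounded Borel function $\varphi$, define
$$
S_\varphi(t):=h^{-1}\sum\varphi(u_i(t))\,\Delta z_{ni}\,\varepsilon_{ni},
\qquad t\in\R .
$$

\begin{lem}\label{noise}
If $\varphi$ is $L$-Lipschitz on $\R$ and vanishes outside $[-1,1]$, then
$$
\E\sup_{t\in\R}S_\varphi^2(t)\le2L^2\sigma^2h^{-2}\,\E s_n .
$$
\end{lem}

{\it Proof}. Set $\varphi'=0$ on the null set where the derivative does not exist.
Every path of $S_\varphi$ is Lipschitz with compact support, and
$S_\varphi'=h^{-1}S_{\varphi'}$ almost everywhere. By the Newton--Leibniz formula,
for every $t$,
\begin{equation}\label{NL}
2S_\varphi^2(t)=\int_{-\infty}^t2S_\varphi S_\varphi'-\int_t^\infty2S_\varphi S_\varphi'
\le\frac1h\int_\R\big(S_\varphi^2+S_{\varphi'}^2\big).
\end{equation}
Let $\psi$ be either $\varphi$ or $\varphi'$. Then $|\psi|\le L$ and $\psi=0$ outside
$[-1,1]$, so $\int_\R\psi^2(u_i(t))\,dt\le2L^2h$. The ordering of the design is
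${\cal F}_n$-measurable, so $(E)$ holds for the errors $\varepsilon_{ni}$ too.
Conditioning on ${\cal F}_n$ for each fixed $t$ and using Tonelli's theorem, we obtain
$$
\E\int_\R S_\psi^2(t)\,dt
\le\frac{\sigma^2}{h^2}\,\E\sum(\Delta z_{ni})^2\int_\R\psi^2(u_i(t))\,dt
\le\frac{2L^2\sigma^2}{h}\,\E s_n .
$$
It remains to take the supremum over $t$ and then the expectation in (\ref{NL}).
\hfill$\square$

\medskip
{\it Proof of Theorem~\ref{main}}. Let $K_1(u):=uK(u)$. By (\ref{K}),
$|K_1'(u)|\le L(1-|u|)+L|u|=L$ almost everywhere on $[-1,1]$, so Lemma~\ref{noise}
applies to both $K$ and $K_1$. (The notation $K_h$ is used only for $h<1/2$.) Define
$$
\zeta_n(h):=\frac4v\Big(\sup_t|S_K(t)|+\sup_t|S_{K_1}(t)|\Big)
+I(\delta_n>c_*h)\sup_{t\in[0,1]}|f(t)| .
$$
Lemma~\ref{noise} gives
$$
\E\,\zeta_n^2(h)I(B)\le\frac{32}{v^2}\Big(\E\sup_tS_K^2(t)+\E\sup_tS_{K_1}^2(t)\Big)
\le\frac{128L^2\sigma^2}{v^2h^2}\,\E s_n ,
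$$
and (\ref{tail}) follows by Chebyshev's inequality.

Outside $B$ the estimator is zero, and (\ref{bound}) is immediate. On $B$, fix
$t\in[0,1]$ and put $m_j:=\sum u_i^jp_i=h^{-j}w_{nj}(t)$. By Lemma~\ref{design}, not
all $p_i$ vanish, so $m_0>0$. The weighted means $a:=m_1/m_0$ and $b:=m_2/m_0$ lie in
$[-1,1]$, and by the same lemma
$$
Q:=\sum(b-au_i)p_i=m_2-\frac{m_1^2}{m_0}=\sum(u_i-a)^2p_i\ge\frac v4 .
$$
Dividing the numerator and the denominator in (\ref{est}) by $h^2m_0$, we find that
$\widehat f_{n,h}(t)=Q^{-1}\sum(b-au_i)p_iX_{ni}$. The coefficients of the $X_{ni}$
add up to one, whence
$$
\widehat f_{n,h}(t)-f(t)=\frac1Q\sum(b-au_i)p_i\big(f(z_{n:i})-f(t)\big)
+\frac{bS_K(t)-aS_{K_1}(t)}{Q}.
$$
Whenever $p_i\ne0$, we have $|b-au_i|\le2$ and $|f(z_{n:i})-f(t)|\le\omega_f(h)$.
So the first term is at most $(4/v)\cdot2\cdot3L\,\omega_f(h)=C_1^*\omega_f(h)$ in
modulus, and the second is at most $\zeta_n(h)$. This proves (\ref{bound}).
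\hfill$\square$

\medskip
{\it Proof of Corollary~\ref{cons}}. By uniform continuity, $\omega_f(h_n)\to0$ almost
surely. By Markov's inequality, $\Pp(\delta_n>c_*h_n)\le\E\delta_n/(c_*h_n)\to0$, so
(\ref{tail}) gives $\zeta_n(h_n)\stackrel{p}{\to}0$. Now apply (\ref{bound}). The
choice $h_n=(\E\delta_n)^{1/4}$ is admissible because $\delta_n\le1$, and hence
$\E\delta_n\to0$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Bi} Bierens, H.J. Uniform consistency of kernel estimators of a regression
function under generalized conditions. {\it J. Amer. Statist. Assoc.} {\bf 78} (1983),
699--707.

\bibitem{BLR} Borisov, I.S., Linke, Yu.Yu., Ruzankin, P.S. Universal weighted
kernel-type estimators for some class of regression models. {\it Metrika} {\bf 84}
(2021), 141--166.

\bibitem{FG} Fan, J., Gijbels, I. {\it Local Polynomial Modelling and Its
Applications}. Chapman and Hall, London, 1996.

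\bibitem{Ha} Hansen, B.E. Uniform convergence rates for kernel estimation with
dependent data. {\it Econometric Theory} {\bf 24} (2008), 726--748.

\bibitem{LH} Li, Y., Hsing, T. Uniform convergence rates for nonparametric regression
and principal component analysis in functional/longitudinal data. {\it Ann. Statist.}
{\bf 38} (2010), 3321--3351.

\bibitem{L22} Linke, Y., Borisov, I., Ruzankin, P., Kutsenko, V., Yarovaya, E.,
Shalnova, S. Universal local linear kernel estimators in nonparametric regression.
{\it Mathematics} {\bf 10} (2022), no.~15, 2693. Statements are numbered as in
arXiv:2207.00786.

\bibitem{L24} Linke, Y., Borisov, I., Ruzankin, P., Kutsenko, V., Yarovaya, E.,
Shalnova, S. Multivariate universal local linear kernel estimators in nonparametric
regression: uniform consistency. {\it Mathematics} {\bf 12} (2024), no.~12, 1890.

\bibitem{Pa} Parzen, E. On estimation of a probability density function and mode.
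{\it Ann. Math. Statist.} {\bf 33} (1962), 1065--1076.

\bibitem{Ts} Tsybakov, A.B. {\it Introduction to Nonparametric Estimation}. Springer,
New York, 2009.

\bibitem{Wh} Whittle, P. Continuous generalizations of Chebyshev's inequality.
{\it Theory Probab. Appl.} {\bf 3} (1958), 358--366.

\end{thebibliography}

\end{document}
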